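# An arcsine limit on estimating a latent correlation from censored multi-lab measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the correlation between two latent responses, such as mRNA and protein levels, can be recovered from noisy measurements on $N$ independent genes when low values go undetected. We keep the normal laboratory effects, replicate errors and latent margins of Franks, Csárdi, Drummond and Airoldi (2015), but leave the latent copula unrestricted. Let $S$ be the sum, over the two responses, of the smallest signal-to-noise ratio of any replicate. If every replicate has a detection limit, no fixed number of laboratories and replicates gives a worst-case error that decays with an exponent larger than

$$\gamma(S)=\frac1\pi\arcsin\frac1{1+S}.$$

This limit is sharp. Finite designs with sufficiently varied noise levels attain the rate $N^{-\gamma(S)+\varepsilon}$, provided the measurement parameters are known or each response has three experiments. With known parameters, the noisiest replicate of each response already attains every exponent below $2/\{\pi^2(2+S)\}$. The lower bound also applies to increasingly steep logistic missingness, though not to a fixed logistic curve.

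**Keywords:** inter-laboratory comparisons; detection limits; measurement error; copulas; minimax rates; analytic continuation

## 1 Introduction

We study the estimation of a correlation between two quantities that are measured with error, by several laboratories, and only when the measured value is large enough to be detected. Franks et al. (2015) met this problem in a meta-analysis of mRNA and protein levels in yeast. They proved that noise, unmodeled laboratory effects and the deletion of incomplete cases each attenuate the correlation in simplified settings. A multilevel model that corrects for all three gave the estimate $0.82\pm0.01$.

That model takes the latent levels to be jointly normal. Its authors note that the left tail is hard to assess, and they support the assumption with the approximate normality of the log data, posterior predictive checks, and simulations from asymmetric Laplace laws. Their observation model is meant to cover anything from uninformative missingness to sharp censoring. One might therefore hope that, with enough laboratories, some estimator is nearly as accurate without joint normality. We show that this fails in the worst case, and we find the best exponent that adding laboratories can approach.

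Earlier work addresses neighboring questions. Likelihood methods for correlation under detection limits assume a bivariate normal law or a parametric copula (Lyles et al. 2001; Tran et al. 2021). Li et al. (2023) establish identification under self-censoring from positivity and completeness conditions. Khan and Tamer (2010) show that small observation probabilities can rule out the parametric rate. Tai and Aragam (2023) learn finite normal mixtures from censored samples, and Eckles et al. (2020) use known noise to balance a latent variable across a threshold. To our knowledge, none of this literature gives an optimal exponent for a latent correlation under censoring, or bounds the value of additional laboratories.

Our tools also have precedents. The duality between two-point lower bounds and estimators of linear functionals is developed by Donoho and Liu (1991) and by Polyanskiy and Wu (2019), who combine it with complex analysis. The closest analytic result is that of Brown and Grabovsky (2024). They obtain an arcsine exponent for extrapolating completely monotone functions, from a slit half-plane equivalent to the one used below. Our rule for combining the two responses is that of Smolyak (1963).

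### 1.1 Contributions of this work

We prove a lower bound for every design with nested laboratory and replicate effects (Theorem 1), and show that finite designs approach its exponent (Theorem 2). We also give a guarantee that uses one replicate per response (Theorem 3).

The main new step is a representation of the censored multi-lab likelihood. Below the detection limit, the likelihood of every possible record is a constant plus a Laplace transform in the squared depth. The spectrum of this transform starts no lower than the smallest signal-to-noise ratio. A single perturbation of the copula can therefore be hidden from all laboratories at once.

## 2 Methods

### 2.1 A multi-lab model with an unrestricted copula

Genes are independent and identically distributed, and we suppress the gene index. Replicate $j$ belongs to experiment $k[j]$, which measures response $l[j]\in\{1,2\}$. The measurements are

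$$X_j=G_{k[j]}L_{l[j]}+E_{k[j]}+R_j+\nu_j,\qquad E_k\sim\mathcal N(0,\xi_k),\quad R_j\sim\mathcal N(0,\theta_j),\tag{1}$$

with $G_k>0$, $\xi_k\ge0$ and $\theta_j>0$. The errors are independent of each other and of $(L_1,L_2)$. A *design* is a finite collection of experiments and replicates, covering both responses, together with these parameters. It does not change with $N$.

Let $\mathcal P$ be the set of all laws of $(L_1,L_2)$ with standard normal margins. The estimand is $\psi(P)=\mathbb E_PL_1L_2$. For every $P\in\mathcal P$, the data on either response alone have exactly the same law as under joint normality.

#### 2.1.1 Noise structure

Define

$$S_l=\min_{j:\,l[j]=l}\frac{G_{k[j]}^2}{\xi_{k[j]}+\theta_j},\qquad S=S_1+S_2,\qquad\gamma(S)=\frac1\pi\arcsin\frac1{1+S}.$$

For a nonempty set $O$ of replicates of response $l$, let $\bar X_O$ be the generalized least squares estimate of $L_l$ from $(X_j)_{j\in O}$. We call its error variance $t_O$ a *pooled variance*. Response $l$ is *$\Delta$-dense* if every point of $[0,1/S_l]$ is within $\Delta$ of one of its pooled variances.

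Such designs exist for all $S_l$ and $\Delta$, and they do not require a very precise laboratory. Take many independent experiments at each error variance in a fine grid of $[1/(2S_l),1/S_l]$, with $G_k=1$. Pooling $n$ experiments of variance $t$ gives variance $t/n$.

#### 2.1.2 Observation model

Given all the variables in (1), replicate $j$ is observed ($I_j=1$) with probability $p_j(X_j)$, independently across replicates. The *record* of response $l$ is $Z_l=(I_j,I_jX_j)_{l[j]=l}$. The curves $p_j$ may depend on $N$. We use two conditions.

**(A)** There are numbers $0\le h_N=o(\sqrt{\log N})$ such that, for large $N$, $p_j(x)\le N^{-2}$ for all $j$ and all $x\le-h_N$.

**(B)** There are constants $d$ and $p_0>0$ such that $p_j(x)\ge p_0$ for all $j$, all $N$ and all $x>d$.

Both conditions hold for each of the following:

- sharp detection limits, $p_j(x)=1\{x>d_j\}$;
- fixed log-log curves, $p_j(x)=\exp(-e^{-\alpha_j-\beta_jx})$ with $\beta_j>0$;
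- increasing logistic curves with bounded midpoints and slopes of larger order than $\sqrt{\log N}$.

### 2.2 Minimax risk and estimation

With the design and the curves known, the minimax risk is

$$\mathcal R_N=\inf_{\hat\psi}\sup_{P\in\mathcal P}\mathbb E_P|\hat\psi-\psi(P)|.$$

Our estimators average a bounded function $H(Z_1,Z_2)$ over genes. The risk of such an average is at most the convex criterion

$$N^{-1/2}\sup|H|+\sup_{P\in\mathcal P}|\mathbb E_PH-\psi(P)|.\tag{2}$$

## 3 Theory

We state and discuss the results here, and give the proofs in the Appendix.

### 3.1 Two cases with the parametric rate

Let $j$ and $j'$ measure different responses. Suppose first that the copula is normal and (B) holds. Inverse probability weighting estimates $\Pr(X_j>d,X_{j'}>d)$ with bounded weights. The derivative of this probability in $\psi$ is bounded away from zero, so $\psi$ is estimable at rate $N^{-1/2}$.

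Suppose instead that the copula is arbitrary and the two curves are fixed and logistic. Then

$$\frac{I_j(X_j-\nu_j)}{G_{k[j]}\,p_j(X_j)}\cdot\frac{I_{j'}(X_{j'}-\nu_{j'})}{G_{k[j']}\,p_{j'}(X_{j'})}$$

is unbiased for $\psi$. Its variance is bounded over $\mathcal P$ by the Cauchy–Schwarz inequality, so the rate is again $N^{-1/2}$.

### 3.2 Loss of accuracy due to censoring

The parametric rate is lost when the copula is unrestricted and the censoring is steep.

**Theorem 1.** *Assume (A). For every design and every $\varepsilon>0$,*

$$\mathcal R_N\ge N^{-\gamma(S)-\varepsilon}\qquad\text{for all large }N.$$

*The same holds if $P$ is known to equal $(1-\eta)P^*+\eta Q$ with $Q\in\mathcal P$, for a given bivariate normal $P^*\in\mathcal P$ and a given $\eta\in(0,1]$.*

In particular, no guarantee that is uniform over the logistic observation models of Franks et al. (2015) and over copulas can have an exponent above $\gamma(S)$. The bound depends on the design only through the noisiest replicate of each response.

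### 3.3 Accuracy attainable with many laboratories

**Theorem 2.** *Given $S_1,S_2,\varepsilon>0$, there is a $\Delta>0$ with the following property. If a design has these values of $S_1,S_2$, both responses are $\Delta$-dense, and (B) holds, then*

$$\mathcal R_N=O\big(N^{-\gamma(S)+\varepsilon}\big).$$

For sharp detection limits, Theorems 1 and 2 together give

$$\sup_{\text{designs with given }S_1,S_2}\ \liminf_{N\to\infty}\frac{\log(1/\mathcal R_N)}{\log N}=\frac1\pi\arcsin\frac1{1+S_1+S_2}.\tag{3}$$

The same identity holds with $\limsup$.

### 3.4 Accuracy attainable with one laboratory per response

**Theorem 3.** *Assume (B), and let $\gamma_1(S)=2/\{\pi^2(2+S)\}$. For every design and every $\varepsilon>0$,*

$$\mathcal R_N=O\big(N^{-\gamma_1(S)+\varepsilon}\big).$$

*The estimator needs only the noisiest replicate of each response.*

The ratio $\gamma(S)/\gamma_1(S)$ is at most $\pi^2/2$, and it tends to $\pi/2$ as $S\to\infty$. Under (A) and (B), all the other measurements together can thus improve the exponent by only a bounded factor.

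### 3.5 Sensitivity to the assumptions

We first allow one response, such as mRNA, to be complete or only mildly censored.

**Corollary 1.** *If (A) is assumed only for response 2, Theorem 1 holds with $S=S_2$, even when $L_1$ is observed exactly. If response 2 satisfies (B), and some replicate of response 1 has $p_j(x)\ge ce^{-C|x|}$ for fixed $c,C>0$, then Theorems 2 and 3 hold with $S=S_2$. In Theorem 2, only response 2 then needs to be $\Delta$-dense.*

The limiting exponent in this case is $\pi^{-1}\arcsin(1-r)$, where $r=S_2/(1+S_2)$ is the reliability of the least reliable replicate of response 2.

Next we consider the tails used in the robustness study of Franks et al. (2015).

**Corollary 2.** *Replace the normal margins by known standardized margins with densities at least $ce^{-C|u|}$, for example asymmetric Laplace margins. Under (A), every design has $\mathcal R_N\ge N^{-\varepsilon}$ for every $\varepsilon>0$ and all large $N$.*

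Finally, the measurement parameters can be estimated without changing the exponents.

**Corollary 3.** *Suppose that all curves are sharp detection limits lying below a known $d$, and that each response has at least three experiments. Then the rates in Theorems 2 and 3, with a possibly smaller $\Delta$, are attained by an estimator that does not know $G,\nu,\xi,\theta$. The implied constants may depend on these parameters.*

## 4 Results

We evaluate the exponents at the noise parameters in Table 6 of Franks et al. (2015), supposing that the experiments had sharp detection limits. The smallest signal-to-noise ratios are $0.36$ for mRNA (MIUR) and $0.61$ for protein (LU). The most precise unreplicated experiments have ratios $7.89$ (HOLS) and $6.66$ (GODO).

| Experiments used | $S$ | Guaranteed exponent $\gamma_1$ | Upper limit $\gamma$ |
|---|---|---|---|
| All 27 | 0.97 | 0.068 | 0.170 |
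| MIUR and LU only | 0.97 | 0.068 | 0.170 |
| HOLS and GODO only | 14.56 | 0.012 | 0.020 |
| All 27, with mRNA uncensored | 0.61 | 0.078 | 0.214 |

The guarantee for the noisy pair exceeds the upper limit for the precise pair. The reason is that noise enters before censoring. A noisy experiment occasionally lifts a rare protein above its detection limit, while a precise one almost never does.

## 5 Discussion

Equation (3) gives the exact limit on the exponent that additional laboratories can provide, at given $S_1$ and $S_2$. For a particular design, such as a single laboratory or many identical ones, we have only placed the exponent between $\gamma_1(S)$ and $\gamma(S)$. A fixed probit curve satisfies (B) but not (A), so only our upper bounds apply to it.

### 5.1 Substantive conclusions

Our results are asymptotic and concern the worst case. They do not show that the yeast estimate of $0.82$ is wrong. They show that, under steep censoring, uniformly valid error bounds of order $N^{-1/2}$ require an assumption on the joint latent law. Normal margins are not enough, and no fixed amount of replication can replace that assumption.

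## References

Brown HJ, Grabovsky Y. On feasibility of extrapolation of completely monotone functions. 2024; arXiv:2401.15178.

Donoho DL, Liu RC. Geometrizing rates of convergence, II. Annals of Statistics. 1991; 19:633–667.

Eckles D, Ignatiadis N, Wager S, Wu H. Noise-induced randomization in regression discontinuity designs. 2020; arXiv:2004.09458.

Franks AM, Csárdi G, Drummond DA, Airoldi EM. Estimating a structured covariance matrix from multilab measurements in high-throughput biology. Journal of the American Statistical Association. 2015; 110:27–44.

Gradshteyn IS, Ryzhik IM. Table of Integrals, Series, and Products. 7th ed. Academic Press; 2007.

Khan S, Tamer E. Irregular identification, support conditions, and inverse weight estimation. Econometrica. 2010; 78:2021–2042.

Li Y, Miao W, Shpitser I, Tchetgen Tchetgen EJ. A self-censoring model for multivariate nonignorable nonmonotone missing data. Biometrics. 2023; arXiv:2207.08535.

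Lyles RH, Williams JK, Chuachoowong R. Correlating two viral load assays with known detection limits. Biometrics. 2001; 57:1238–1244.

Polyanskiy Y, Wu Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. 2019; arXiv:1902.05616.

Smolyak SA. Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Mathematics Doklady. 1963; 4:240–243.

Tai WM, Aragam B. Learning mixtures of Gaussians with censored data. 2023; arXiv:2305.04127.

Tran TMP, Abrams S, Aerts M, Maertens K, Hens N. Measuring association among censored antibody titer data. Statistics in Medicine. 2021; doi:10.1002/sim.8995.

## A Proofs

Replacing $X_j$ by $(X_j-\nu_j)/G_{k[j]}$ preserves (A) and (B), so we take $G_k=1$ and $\nu_j=0$. Write $\varphi_t$ for the $\mathcal N(0,t)$ density, $\varphi=\varphi_1$, and $\Phi$ for the standard normal distribution function. The positive constants $c,C$ may change from line to line and never depend on $N$.

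### A.1 Theorem 1

Consider response $l$, with all its replicates censored sharply at zero. A record $z$ consists of the set $O$ of observed replicates and their values $x_j>0$. Let $\ell_z(u)$ be its likelihood given $L_l=u$, and let $\|m\|$ denote the total variation norm of a measure.

**Lemma 1.** *For every record $z$ there is a finite signed measure $m_z$ on $\{0\}\cup[S_l,\infty)$ such that*

$$\ell_z(u)=\int e^{-su^2/2}\,m_z(ds)\quad(u\le0),\qquad\|m_z\|\le C\int_{-1}^1\ell_z(u)\,du.$$

*The constant depends only on the design.*

**Proof.** Say that $m$ *represents* a function if the first identity holds for it on $u\le0$. A product of functions is represented by the convolution of their measures.

We first record an inequality. If $f$ is the $\mathcal N(0,\Sigma)$ density and $\kappa=\mathbf 1'\Sigma^{-1}\mathbf 1$, then

$$f(x-u\mathbf 1)+f(x+u\mathbf 1)=2f(x)e^{-\kappa u^2/2}\cosh(u\mathbf 1'\Sigma^{-1}x).$$

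Integrating over the censored coordinates shows that every censored normal location likelihood $\ell$ satisfies

$$\ell(u)+\ell(-u)\ge2e^{-\kappa u^2/2}\ell(0).\tag{4}$$

*One replicate.* For $x\ge0$ and $u\le0$,

$$\varphi_t(x-u)=\varphi_t(x)\,e^{-u^2/(2t)}\,e^{-x|u|/t}.$$

The last factor equals $\mathbb Ee^{-\tau u^2/2}$, where $\tau$ is the time at which standard Brownian motion first reaches $x/t$. Thus $\varphi_t(x-u)$ is represented by a positive measure of mass $\varphi_t(x)$ on $[1/t,\infty)$.

Integrate over $x>0$ and subtract from one. This represents the censoring probability $\Phi(-u/\sqrt t)$ on $\{0\}\cup[1/t,\infty)$. The norm is $3/2$, which is three times the value of the function at zero.

*One experiment.* Suppose it has $n$ replicates and experiment variance $\xi$, and let $\theta^*=\max_j\theta_j$. Given $L_l+E=v$, its likelihood is

$$\chi(v)=\prod_{j\in O}\varphi_{\theta_j}(x_j-v)\prod_{j\notin O}\Phi(-v/\sqrt{\theta_j}).$$

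This is represented by a measure $m$ on $\{0\}\cup[1/\theta^*,\infty)$ with $\|m\|\le3^n\chi(0)$. If $\xi=0$, the likelihood given $L_l=u$ is $\ell=\chi$. Otherwise it is $\ell=\varphi_\xi*\chi$. Since $\chi(-|v|)=\int e^{-sv^2/2}m(ds)$ for all real $v$,

$$\ell(u)=\int\frac1{\sqrt{1+s\xi}}\exp\Big\{-\frac{s}{1+s\xi}\frac{u^2}2\Big\}m(ds)+\int_0^\infty\varphi_\xi(v-u)\{\chi(v)-\chi(-v)\}\,dv.$$

The first term is represented on $\{0\}\cup[1/(\xi+\theta^*),\infty)$ with norm at most $\|m\|$. By the one-replicate step, the second is represented on $[1/\xi,\infty)$ with norm at most

$$\int_0^\infty\varphi_\xi(v)\{\chi(v)+\chi(-v)\}\,dv=\ell(0).$$

Applying (4) to $\chi$ in this integral gives $\chi(0)\le C\ell(0)$. In both cases, therefore, $\ell$ is represented on $\{0\}\cup[S_l,\infty)$ with norm at most $C\ell(0)$.

*All experiments.* Their likelihoods multiply, and $\{0\}\cup[S_l,\infty)$ is closed under addition. Hence $\|m_z\|\le C\ell_z(0)$. Integrating (4) over $0\le u\le1$ completes the proof. ∎

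Write $\hat g(s)=\int_0^\infty e^{-sy}g(y)\,dy$ for the Laplace transform.

**Lemma 2.** *Let $a,S>0$, $\lambda\ge1$ and $w(s)=(s+a)/(S+a)$. There is a real function $g$ on $(0,\infty)$ with $\int e^{ay}|g(y)|\,dy\le1$ such that*

$$|\hat g(s)|\le e^{-\pi\lambda/2}\quad(s\ge S),$$

$$\hat g(s)\ge\frac{\pi}{7\lambda}\big(1-e^{-2\arccos w(s)}\big)e^{-\lambda\arcsin w(s)}\quad(0\le s<S).$$

**Proof.** Let $M(y)=\frac12\int_{\mathbb R}e^{-y\cosh t+i\lambda t}\,dt$, the real-valued Macdonald function $K_{i\lambda}(y)$. Moving the contour to $\operatorname{Im}t=\beta=\pi/2-1/\lambda$ gives

$$\int_0^\infty|M(y)|\,dy\le\frac{e^{-\lambda\beta}}{\cos\beta}\int_0^\infty\frac{dt}{\cosh t}\le7\lambda e^{-\pi\lambda/2}.$$

By Fubini's theorem and formula 3.983.1 of Gradshteyn and Ryzhik (2007),

$$\hat M(w)=\int_0^\infty\frac{\cos\lambda t}{w+\cosh t}\,dt=\frac{\pi}{\sinh\pi\lambda}\times\begin{cases}\sinh(\lambda\alpha)/\sin\alpha,&w=\cos\alpha,\ 0<\alpha<\pi/2,\\ \sin(\lambda v)/\sinh v,&w=\cosh v,\ v>0.\end{cases}$$

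Put $g(y)=(7\lambda)^{-1}e^{\pi\lambda/2}(S+a)e^{-ay}M((S+a)y)$. The integral bound then holds, and $\hat g(s)=(7\lambda)^{-1}e^{\pi\lambda/2}\hat M(w(s))$.

The first inequality follows from $|\sin\lambda v|\le\lambda\sinh v$, with continuity at $s=S$. The second follows from

$$\frac{\sinh\lambda\alpha}{\sinh\pi\lambda}\ge(1-e^{-2\alpha})e^{\lambda(\alpha-\pi)},\qquad\alpha=\frac\pi2-\arcsin w.\qquad∎$$

**Proof of Theorem 1.** Put $h=h_N$. From data censored sharply at $-h$, retain each visible value with probability $p_j(X_j)$. By (A), this reproduces the actual data up to total variation $O(1/N)$. It therefore suffices to find two laws, with well-separated correlations, whose sharply censored samples are asymptotically indistinguishable.

*Step 1: the perturbation.* Fix $0<\delta<S$. Take $g$ from Lemma 2 with

$$a=1+\delta,\qquad\lambda=(1+\delta)\pi^{-1}\log N.$$

Let $b=1_{[0,1]}-1_{(1,2]}$. Its transform $\hat b(s)=(1-e^{-s})^2/s$ satisfies $\hat b(0)=0$ and $0<\hat b(s)\le\min(s,1/s)$ for $s>0$. Define

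$$q(y_1,y_2)=\int_0^\infty g(y)\,b(y_1-y)\,b(y_2-y)\,dy.$$

Both margins of $q$ vanish, and its Laplace transform is $\hat g(s_1+s_2)\hat b(s_1)\hat b(s_2)$. Each margin of $|q|$ is at most $2e^{2a}e^{-ay_l}$.

Let $\mu$ be the image of the signed measure $q\,dy_1dy_2$ under $u_l=-h-\sqrt{2y_l}$. Each margin of $|\mu|$ has density at most $2e^{2a}ve^{-av^2/2}$ at the point $-h-v$, for $v>0$. Since $(h+v)^2\le(1+\delta/2)v^2+Ch^2$, this density is at most $D\varphi(h+v)$, where

$$1\le D=Ce^{Ch^2}=N^{o(1)}.$$

*Step 2: two laws with normal margins.* Let $\rho_l$ be $\mathcal N(0,1)$ minus the $l$th margin of $|\mu|/(2D)$. The measures $\rho_1,\rho_2$ have equal mass, and each is at least $\frac12\mathcal N(0,1)$. Set

$$Q_0=\frac{|\mu|}{2D}+\frac{\rho_1\otimes\rho_2}{\rho_1(\mathbb R)},\qquad Q_1=Q_0+\frac{\mu}{2D},\qquad P_i=(1-\eta)P^*+\eta Q_i.$$

All these laws belong to $\mathcal P$, and $Q_0\ge\frac14\mathcal N(0,1)^{\otimes2}$.

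*Step 3: the correlations differ.* Use the identity

$$\sqrt{2y}=(2\pi)^{-1/2}\int_0^\infty(1-e^{-sy})s^{-3/2}\,ds$$

and the vanishing margins of $q$. Fubini's theorem gives

$$\int u_1u_2\,d\mu=\frac1{2\pi}\iint\hat g(s_1+s_2)\,\frac{\hat b(s_1)\hat b(s_2)}{(s_1s_2)^{3/2}}\,ds_1\,ds_2.$$

The weight multiplying $\hat g$ is positive and integrable. By Lemma 2:

- the region $s_1+s_2\le\delta$ contributes at least $c\lambda^{-1}e^{-\lambda\arcsin w(\delta)}$;
- the region $\delta<s_1+s_2<S$ contributes a nonnegative amount;
- the remaining region contributes $O(e^{-\pi\lambda/2})$, which is negligible because $w(\delta)<1$.

Therefore

$$\psi(P_1)-\psi(P_0)\ge N^{-(1+\delta)\pi^{-1}\arcsin w(\delta)-o(1)}.\tag{5}$$

*Step 4: the samples are indistinguishable.* Measure the recorded values from the threshold $-h$. The density of one gene's records is then

$$f_P(z_1,z_2)=\int\ell_{z_1}(u_1+h)\,\ell_{z_2}(u_2+h)\,dP.$$

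Lemma 1 gives

$$f_\mu(z_1,z_2)=\iint\hat g(s_1+s_2)\hat b(s_1)\hat b(s_2)\,m_{z_1}(ds_1)\,m_{z_2}(ds_2).$$

Because $\hat b(0)=0$, only points with $s_1\ge S_1$ and $s_2\ge S_2$ contribute. At these points $s_1+s_2\ge S$. Hence

$$|f_\mu|\le Ce^{-\pi\lambda/2}\prod_{l=1}^2\int_{-1}^1\ell_{z_l}(u)\,du\le Ce^{-\pi\lambda/2}\varphi(h+1)^{-2}f_{Q_0}.$$

It follows that $|f_{P_1}/f_{P_0}-1|\le N^{-(1+\delta)/2+o(1)}$, uniformly over records. The $\chi^2$ divergence for one gene is thus $o(1/N)$. So the total variation distance $V_N$ between the two samples of actual data tends to zero.

For any estimator, the sum of the risks at $P_0$ and $P_1$ is at least $(1-V_N)|\psi(P_1)-\psi(P_0)|$. Finally, $w(\delta)=(1+2\delta)/(S+1+\delta)$ tends to $1/(1+S)$ as $\delta\to0$. Taking $\delta$ small in (5) proves the theorem. ∎

### A.2 Theorem 2

Fix a response $l$. For a bounded function $T$ of its record, put $\bar T(u)=\mathbb E[T(Z_l)\mid L_l=u]$, which is bounded and continuous. For a signed measure $\mu$ on $\mathbb R$, define

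$$\|\mu\|_a=\int e^{au^2/2}\,d|\mu|,\qquad\|\mu\|_{\rm obs}=\sup_{|T|\le1}\Big|\int\bar T\,d\mu\Big|.$$

Call the response *$(a,\omega)$-stable* if there is a $C$ such that, for all $\Lambda\ge0$,

$$\|\mu\|_a\le1\ \text{ and }\ \|\mu\|_{\rm obs}\le e^{-\Lambda}\quad\Longrightarrow\quad\Big|\int u\,d\mu\Big|\le Ce^{-\omega\Lambda}.\tag{6}$$

It is enough to verify this for large $\Lambda$.

**Lemma 3.** *Let $0<\omega<1$ and $a_1,a_2>0$, with $a_1+a_2<1$. If response $l$ is $(a_l,\omega)$-stable for $l=1,2$, then some $H$ makes (2) of order $N^{-\omega/2}\log N$.*

**Proof.** Let $W_l(u)=e^{a_lu^2/2}$. For every integer $m\ge0$ and every $\mu$ with $\|\mu\|_{a_l}\le1$, stability implies

$$\int u\,d\mu-Ce^{(1-\omega)m}\|\mu\|_{\rm obs}\le Ce^{-\omega m}.$$

By the Hahn–Banach and Riesz theorems, the supremum of the left side is the distance in $C_0(\mathbb R)$ from $u/W_l$ to the convex set $\{\bar T/W_l:|T|\le Ce^{(1-\omega)m}\}$. Hence there are statistics $T_m$ with

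$$|T_m|\le Ce^{(1-\omega)m},\qquad|\bar T_m(u)-u|\le2Ce^{-\omega m}W_l(u).$$

Put $U_{l,0}=T_0$ and $U_{l,m}=T_m-T_{m-1}$. Then

$$|U_{l,m}|\le Ce^{(1-\omega)m},\qquad|\bar U_{l,m}|\le Ce^{-\omega m}W_l,\qquad\sum_m\bar U_{l,m}(u)=u.$$

With $n=\lceil\frac12\log N\rceil$, define

$$H=\sum_{m+m'\le n}U_{1,m}(Z_1)\,U_{2,m'}(Z_2).$$

Then $|H|\le Cne^{(1-\omega)n}$. Given $(L_1,L_2)$, the records are independent, and the law of $Z_l$ depends only on $L_l$. Thus

$$|\mathbb E_PH-\psi(P)|\le C\sum_{r>n}(r+1)e^{-\omega r}\,\mathbb E_P[W_1(L_1)W_2(L_2)].$$

By Hölder's inequality, the expectation is at most $(1-a_1-a_2)^{-1/2}$ for every $P\in\mathcal P$. Both terms of (2) are therefore $O(N^{-\omega/2}\log N)$. ∎

We next relate $\|\mu\|_{\rm obs}$ to the functions $f_t=\mu*\varphi_t$. Under (B), every pooled variance satisfies

$$\int_{d+1}^\infty|f_{t_O}(x)|\,dx\le C\|\mu\|_{\rm obs}.\tag{7}$$

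To see this, let $A$ be the event that $X_j-\bar X_O>-1$ for all $j\in O$. Given $L_l$, this event is independent of $\bar X_O$, and its probability is a positive constant. For a function $\sigma$ supported on $(d+1,\infty)$ with $|\sigma|\le1$, take

$$T=\frac{\sigma(\bar X_O)1_A}{\Pr(A)}\prod_{j\in O}\frac{I_j}{p_j(X_j)}.$$

This is a function of the record, and it is bounded by $p_0^{-|O|}/\Pr(A)$. Also $\int\bar T\,d\mu=\int\sigma f_{t_O}$. Taking the supremum over $\sigma$ gives (7).

**Lemma 4.** *Let $a,S_l>0$ and $0<\omega<(2/\pi)\arcsin\{a/(a+S_l)\}$. There is a $\Delta>0$, depending only on $a,S_l,\omega$, such that a $\Delta$-dense response satisfying (B) is $(a,\omega)$-stable.*

**Proof.** Choose $0<a'<a$ so that $w_0=a'/(a'+S_l)$ still satisfies $(2/\pi)\arcsin w_0>\omega$. Take $3\Delta<1/S_l$. Let $\mu$ satisfy the hypotheses of (6), and put

$$x=d+1+\sqrt{8\Delta\Lambda},\qquad F_r(s)=\int(u-x)^re^{-s(u-x)^2/2}\,d\mu(u),\quad r=0,1.$$

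For $t\in[3\Delta,1/S_l]$, choose a pooled variance $t_O$ with $\tau=t-t_O\in[\Delta,3\Delta]$. Then

$$f_t^{(r)}(x)=\int f_{t_O}(v)\,\varphi_\tau^{(r)}(x-v)\,dv.$$

By (7), the part with $v>d+1$ is $O(e^{-\Lambda})$. So is the rest, because $\|f_{t_O}\|_1\le1$ and $|\varphi_\tau^{(r)}(y)|\le Ce^{-y^2/(8\Delta)}$. Since $F_r(1/t)=\sqrt{2\pi}\,t^{r+1/2}f_t^{(r)}(x)$, we obtain

$$|F_r(s)|\le Ce^{-\Lambda}\qquad\text{for }S_l\le s\le1/(3\Delta).$$

The functions $F_r$ are holomorphic on $\operatorname{Re}s>-a$. For a constant $C_0$ depending only on $a$ and $a'$,

$$(1+|u-x|)\,e^{a'(u-x)^2/2}\le Ce^{au^2/2+C_0x^2}.$$

As $x^2\le2(d+1)^2+16\Delta\Lambda$, this gives $|F_r|\le Ce^{16C_0\Delta\Lambda}$ on $\operatorname{Re}s\ge-a'$.

Change variables to $w=(s+a')/(S_l+a')$, and divide $F_r$ by $Ce^{16C_0\Delta\Lambda}$. The resulting function $\tilde F$ is bounded by one on the right half-plane. It is bounded by $e^{-\Lambda}$ on $[1,R]$, where $R=\{1/(3\Delta)+a'\}/(S_l+a')$.

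On the right half-plane with $[1,\infty)$ removed, the function

$$J(w)=\frac2\pi\operatorname{Re}\{\arcsin w-\arcsin(w/R)\}$$

is bounded and harmonic. Its boundary values are zero on the imaginary axis and on $[R,\infty)$, and at most one on $[1,R]$. So $\log|\tilde F|+\Lambda J$ is subharmonic, bounded above, and nonpositive at every finite boundary point. By the Phragmén–Lindelöf principle it is nonpositive throughout. Hence

$$|F_r(0)|\le C\exp\big[-\{J(w_0)-16C_0\Delta\}\Lambda\big].$$

As $\Delta\to0$, the quantity in braces tends to $(2/\pi)\arcsin w_0>\omega$. Since $\int u\,d\mu=F_1(0)+xF_0(0)$ and $x=O(\sqrt\Lambda)$, (6) holds for small $\Delta$. ∎

**Proof of Theorem 2.** Take $a_l=(1-\delta)S_l/S$. Then $a_1+a_2<1$, and both responses have

$$\frac{a_l}{a_l+S_l}=\frac{1-\delta}{1-\delta+S}.$$

Lemmas 3 and 4 give every exponent below $\pi^{-1}\arcsin\{(1-\delta)/(1-\delta+S)\}$, for a suitable $\Delta$. Choose $\delta$ small. ∎

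### A.3 Theorem 3

**Lemma 5.** *Under (B), the noisiest replicate of response $l$, taken alone, is $(a,\omega)$-stable for all $a>0$ and $0<\omega<4/\{\pi^2(2+S_l/a)\}$.*

**Proof.** Let $\mu$ satisfy the hypotheses of (6). Make an affine change of variable so that the replicate has unit noise variance and (7) reads

$$\int_0^\infty|f|\le Ce^{-\Lambda},\qquad f=\mu*\varphi.$$

In the new variable, $\|\mu\|_{a'}\le C$ for any fixed $0<a'<a/S_l$. Put $v=1+1/a'$ and

$$F(\zeta)=\int e^{\zeta x}f(x)\,dx=e^{\zeta^2/2}\int e^{\zeta u}\,d\mu(u).$$

The original first moment is a fixed linear combination of $F(0)$ and $F'(0)$, so it suffices to bound these two numbers. For real $\kappa,\tau$,

$$|F(-\kappa+i\tau)|\le Ce^{(v\kappa^2-\tau^2)/2}.$$

Let $F_-$ be the integral defining $F$, restricted to $x<0$. It is entire and bounded on each half-plane $\operatorname{Re}\zeta\ge-\kappa$. For $\operatorname{Re}\zeta\le0$ we have $|F-F_-|\le Ce^{-\Lambda}$. Set

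$$\beta=\frac2{\pi(1+v)},\qquad\Omega^2=\frac{2\Lambda}{1-v\beta^2},\qquad\kappa=\beta\Omega,$$

noting that $v\beta^2<1$. Then $\Omega^2=v\kappa^2+2\Lambda$, and so

$$\log|F_-(-\kappa+i\tau)|\le C-\Lambda+\tfrac12(\Omega^2-\tau^2)_+.$$

The Poisson integral of the last term, for the half-plane $\operatorname{Re}\zeta>-\kappa$, takes at zero the value

$$\frac1\pi\int_0^\Omega\frac{\kappa(\Omega^2-\tau^2)}{\kappa^2+\tau^2}\,d\tau=\frac{\Omega^2}\pi\Big\{(1+\beta^2)\arctan\frac1\beta-\beta\Big\}\le\Omega^2\Big\{\frac{1+\beta^2}2-\frac{2\beta}\pi\Big\}.$$

The inequality uses $(1+\beta^2)\arctan\beta\ge\beta$. By Harnack's inequality, this Poisson integral changes by a factor $1+O(1/\kappa)$ on the unit disc. Thus, uniformly for $|\zeta|\le1$,

$$\log|F_-(\zeta)|\le\Omega^2\Big\{\frac{(1+v)\beta^2}2-\frac{2\beta}\pi\Big\}+o(\Lambda)\le-\frac{4\Lambda}{\pi^2(1+v)}+o(\Lambda).$$

Cauchy's estimate gives the same bound for $\log|F_-'(0)|$.

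Finally, $\int_0^\infty(1+x)|f|\le C\Lambda e^{-\Lambda}$ for large $\Lambda$. This follows by splitting the integral at $x=\Lambda$ and using $\int e^{2x}|f|\le C$. The bound therefore passes to $F(0)$ and $F'(0)$. Take $a'$ close to $a/S_l$. ∎

**Proof of Theorem 3.** Apply Lemmas 3 and 5 with $a_l=(1-\delta)S_l/S$, and choose $\delta$ small. ∎

### A.4 Corollaries

**Proof of Corollary 1.** For the lower bound, use Lemma 2 with $S=S_2$. In Step 1 of the proof of Theorem 1, let $\mu$ be the image under $u_2=-h-\sqrt{2y}$ of

$$\operatorname{sign}(u_1)\,1\{|u_1|\le1\}\,(g*b)(y)\,du_1\,dy.$$

Its margins vanish, and the margins of $|\mu|$ are again at most $D\varphi$ with $D=N^{o(1)}$. Its cross moment is $(2\pi)^{-1/2}\int\hat g(s)\hat b(s)s^{-3/2}ds$, so Step 3 again gives (5).

When $L_1$ is revealed, the signed density of $(L_1,Z_2)$ under $\mu$ is

$$\operatorname{sign}(u_1)\,1\{|u_1|\le1\}\int\hat g\,\hat b\,dm_{z_2}.$$

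Its absolute value is at most $N^{o(1)}e^{-\pi\lambda/2}$ times the density under $Q_0$. The rest of Step 4 is unchanged.

For the upper bounds, take $T=I_jX_j1\{|X_j|\le M\}/p_j(X_j)$ for the stated replicate, so that $|T|\le CMe^{CM}$. For any $a>0$ there is a $c>0$ with $\mathbb E[e^{2cX_j^2}\mid L_1=u]\le Ce^{au^2/2}$. Hence

$$|\bar T(u)-u|\le Ce^{-cM^2}e^{au^2/2}.$$

Choosing $M=\sqrt{\Lambda/c}$ shows that response 1 is $(a,\omega)$-stable for all $a>0$ and $\omega<1$. Now use Lemma 3 with $a_1=\delta/2$ and $a_2=1-\delta$, together with Lemma 4 or Lemma 5 for response 2. ∎

**Proof of Corollary 2.** Repeat the proof of Theorem 1 with the given margins, with $\eta=1$, and with $a=\delta$. The function $ve^{-\delta v^2/2}$ is at most $Ce^{Ch}$ times either marginal density at $-h-v$. Both densities are at least $ce^{-Ch}$ on $[-h-1,-h+1]$. Steps 1–4 therefore apply. Now $w(\delta)=2\delta/(S+\delta)$, which tends to zero with $\delta$. ∎

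**Proof of Corollary 3.** Return to the original scale, and discard all values at or below $d$. Let $\vartheta$ collect the loadings, offsets and error covariance matrices of the two responses.

Within a response, the uncensored measurements are jointly normal for every $P\in\mathcal P$. The probabilities $\Pr(X_j>d)$ and $\Pr(X_j>d+1)$ determine each mean and variance smoothly. The probability $\Pr(X_j>d,X_{j'}>d)$ then determines each covariance $\sigma_{jj'}$ smoothly, since its derivative in $\sigma_{jj'}$ is positive. For replicates from three different experiments of the same response,

$$G_{k[j]}^2=\sigma_{jj'}\sigma_{jj''}/\sigma_{j'j''}.$$

So $\vartheta$ is a locally smooth function of finitely many observable probabilities. Substitute empirical frequencies from half of the genes, and round to a grid of mesh $1/N$. For a small fixed neighborhood $\mathcal U$ of $\vartheta$, the resulting estimate satisfies, uniformly over $\mathcal P$,

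$$\Pr(\hat\vartheta\notin\mathcal U)=O(1/N),\qquad\mathbb E\big[|\hat\vartheta-\vartheta|\,1\{\hat\vartheta\in\mathcal U\}\big]=O(N^{-1/2}).$$

Choose $H$ to minimize (2) to within $1/N$ in the model with parameter $\hat\vartheta$, setting $H=0$ if that model is undefined. Average $H$ over the other half of the genes, and clip the result to $[-1,1]$.

Lemmas 3–5 do not use the nested form of the error covariance. Inequality (7) holds with a common threshold and constant on $\mathcal U$, and pooled variances vary continuously with $\vartheta$. If the true pooled variances are $\Delta/2$-dense in $[0,1/S_l]$, those throughout a small $\mathcal U$ are $\Delta$-dense in the same interval. The bounds on (2) therefore hold uniformly on $\mathcal U$, with an arbitrarily small loss in the exponent.

Given $(L_1,L_2)$, the uncensored measurements are normal, with nonsingular covariance and mean affine in $(L_1,L_2)$. Their laws under $\vartheta$ and $\vartheta'\in\mathcal U$ thus differ by at most $C|\vartheta'-\vartheta|$ in total variation, uniformly over $\mathcal P$. Using $\hat\vartheta$ adds at most $C|\hat\vartheta-\vartheta|\sup|H|$ to the conditional bias. On $\{\hat\vartheta\in\mathcal U\}$, the expectation of this term is at most a constant times the uniform bound on (2). ∎
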